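# The Least Error of Mean-Preserving Hille Smoothing for Regular Piecewise Monotone Densities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hille's lemma smooths the empirical distribution function of non-negative data by averaging it against distributions $G_x$ that increase stochastically with $x$. Differentiation then gives a density estimator. We ask how small its mean integrated squared error can be, at a given density $f$, over all families in which $G_x$ has mean $x$. Let $f$ be bounded, locally absolutely continuous and piecewise strictly monotone, with $xf'(x)$ square integrable. We show that the least error is asymptotic to $\Lambda(f)n^{-4/5}$, where $\Lambda(f)>0$ is the value of a convex variational problem. For decreasing $f$, every asymptotically optimal estimator is locally of Epanechnikov form, with a bandwidth determined by an Emden–Fowler equation. For other $f$, local smoothing need not be optimal. For unimodal $f$ with $f(0)=0$ we determine exactly when rare long-range moves across the mode improve on all local families. They do so for the Weibull density $2xe^{-x^2}$.

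KEY WORDS: Boundary bandwidth; Epanechnikov kernel; Hille's lemma; mean integrated squared error; oracle risk; stochastic monotonicity.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent lifetimes with density $f$, distribution function $F$ and empirical distribution function $F_n$. Starting from a general form of Hille's lemma, Chaubey, Sen and Sen (2007) considered the estimators

$$\tilde F_n(x)=\int F_n(t)\,dG_x(t),\qquad \tilde f_n(x)=\frac{d}{dx}\tilde F_n(x). \tag{1.1}$$

Here $G_x=G_{x,n}$ is a distribution centred at $x$, and $G_x(t)$ decreases in $x$, so that $\tilde F_n$ is a distribution function. They pointed out that many familiar estimators have this form, and they studied a Gamma family. The generality of (1.1) raises two questions.

Q1) *The best family.* For a given $f$, what is the least mean integrated squared error (MISE) over all families in which $G_x$ has mean $x$?

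Q2) *Locality.* Is this least error reached by a suitable kernel shape and bandwidth function, or does it need something else?

For convolution estimators the analogue of Q1 is classical. Watson and Leadbetter (1963) found the best signed kernel for a given density. Among non-negative second-order kernels the parabola is asymptotically best (Hodges and Lehmann, 1956; Epanechnikov, 1969). These results use translation invariance, which (1.1) lacks.

A bandwidth that varies freely can cancel the leading bias term (Abramson, 1982; Terrell and Scott, 1992), and Devroye and Lugosi (2000) showed that the best such bandwidth cannot be imitated from the data uniformly over densities. The closest work known to us is that of Botev, Grotowski and Kroese (2010). They obtained the asymptotic MISE of a diffusion estimator with given smooth coefficients. With a flat reference density, their formula is the Gaussian analogue of (2.2) below. It describes one family at a time and gives no lower bound for other families.

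In this paper we answer Q1, with the exact constant, for the piecewise monotone densities described in Section 3. The competing families may depend on $n$ and $f$ in any way, and $f$ need not have a second derivative. Within this class of densities, local smoothing is optimal when $f$ is decreasing. It is strictly suboptimal when $f$ is unimodal and rises concavely from $f(0)=0$ to its mode. All results concern the best estimator for a fixed $f$; we propose no data-driven choice of the family.

One step of the lower bound completes a square against a parabolic profile. This is the classical argument for the Epanechnikov kernel. Garriz-Molina, González-Sanz and Mordant (2024) use it with a Bregman cost in quadratically regularized optimal transport. Their cost is given and non-negative. Ours is found by duality and can change sign across a mode, and we control it through the stochastic monotonicity of $G_x$.

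Section 2 describes the class of estimators, Section 3 states the results, and Section 4 treats the Exponential and Weibull densities. The proofs are in the Appendix.

## 2 The General Class of Hille Estimators

Integrals are over $(0,\infty)$ unless the context indicates otherwise, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Write $1-G_x(t)=\int_0^xk(s,t)\,ds$, so that

$$\tilde f_n(x)=\frac1n\sum_{i=1}^nk(x,X_i).$$

Let $\mathcal H$ be the class of Borel functions $k\ge0$ on $(0,\infty)^2$ such that

(K1) $\int k(x,t)\,dx=1$ for every $t$;

(K2) $\int_0^xk(s,t)\,ds$ is non-increasing in $t$ for every $x$;

(K3) $\int k(x,t)\,dt=1$ for almost every $x$.

Condition (K1) makes $\tilde f_n$ a density, (K2) is the monotonicity of $G_x(t)$ in $t$, and (K3) says that $G_x$ has mean $x$. Without (K3), the choice $k(x,t)=f(x)$ would have no error at all.

Put $K\varphi(x)=\int k(x,t)\varphi(t)\,dt$. By Jensen's inequality $K$ is a contraction of $L^2$. The class $\mathcal H$ is convex and closed under composition of these operators. The MISE is

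$$M_n(k)=\|Kf-f\|^2+\frac{R(k)-\|Kf\|^2}{n},\qquad R(k)=\iint k(x,t)^2f(t)\,dx\,dt. \tag{2.1}$$

**Existing estimators.** The class contains the unperturbed kernel $tx^{-2}q(t/x)$ of Chaubey, Sen and Sen (2007), for any density $q$ with mean one. It contains the untruncated Poisson-weight estimator (Gawronski and Stadtmüller, 1980; Chaubey and Sen, 1996), all histograms, and reflection estimators with symmetric unimodal kernels. The perturbed estimator $\tilde f_n(x+\epsilon_n)$ loses mass and is not a member.

The next two paragraphs are formal calculations, given only to explain the definitions.

**Local smoothing.** Let $Z$ have density $\kappa(z)=\frac34(1-z^2)_+$, and let $G_x$ be the law of $x+n^{-1/5}h(x)Z$. The bias of $\tilde F_n$ is about $n^{-2/5}u$, where $u=h^2f'/10$. Hence $n^{4/5}M_n$ is about

$$\|u'\|^2+V(u),\qquad V(u)=c\int f\,|f'|^{1/2}|u|^{-1/2},\qquad c=\frac{3}{5\sqrt{10}}. \tag{2.2}$$

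The integrand is taken to be zero where $ff'=0$.

**Long-range smoothing.** Let $\mathcal B$ be the set of increasing bi-Lipschitz bijections of $[0,\infty)$. For $b\in\mathcal B$, give $G_x$ a mass $n^{-2/5}$ at $b(x)$, and shift the remaining mass to restore the mean. The leading variance is unchanged, while the bias of $\tilde F_n$ gains $n^{-2/5}W_b$, where

$$W_b(x)=B(x,b(x)),\qquad B(x,t)=F(t)-F(x)-f(x)(t-x). \tag{2.3}$$

Theorem 1 says that, to first order, nothing improves on a combination of these two mechanisms.

## 3 Asymptotic Properties of the Best Estimator

Let $\omega=\sup\{x:f(x)>0\}\le\infty$. We assume throughout:

(F1) $f$ is bounded and locally absolutely continuous on $(0,\infty)$, and $\int x^2f'(x)^2dx<\infty$;

(F2) there are points $0=m_0<m_1<\dots<m_r<\omega$, $r\ge0$, such that $f$ is strictly monotone, in alternating directions, on $(m_0,m_1),\dots,(m_r,\omega)$.

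We write $f(0)$ for $f(0+)$ and put $m_{r+1}=\infty$. The intervals $(m_j,m_{j+1})$ are the *pieces*, and $m_1,\dots,m_r$ are the *turning points*. Let $\sigma=1$ on the increasing pieces and $\sigma=-1$ on the others.

### 3.1 The Least MISE

Let $\mathcal U$ be the set of locally absolutely continuous $u$ on $[0,\infty)$ with $u'\in L^2$, $\sigma u\ge0$ and $u(m_0)=\dots=u(m_r)=0$. Let $\mathcal C\subset L^2$ be the convex cone generated by the functions

$$W_b'=(f\circ b-f)\,b'-(b-x)f',\qquad b\in\mathcal B.$$

Define

$$\Lambda(f)=\inf_{u\in\mathcal U,\ g\in\mathcal C}\big\{\|u'+g\|^2+V(u)\big\}, \tag{3.1}$$

and put $C_E=5(c/4)^{4/5}=\frac54(9/125)^{2/5}\approx0.4364$.

**Theorem 1:** *Under (F1) and (F2),*

$$\lim_{n\to\infty}n^{4/5}\inf_{k\in\mathcal H}M_n(k)=\Lambda(f),$$

*and*

$$0<C_E\|f\|^{-2/5}\Big(\int|ff'|^{2/3}\Big)^{6/5}\le\Lambda(f)<\infty. \tag{3.2}$$

For unimodal densities, one real parameter replaces the map $b$. Suppose $r=1$ and $f(0)=0$, and write $m=m_1$. For each positive $t\ne m$ there is a unique $t^*$ on the other side of $m$ with $B(t^*,t)=0$. It is the point whose tangent to $F$ passes through $(t,F(t))$. Let $I_t$ be the interval between $t$ and $t^*$, and put

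$$g_t(x)=(x-t)f'(x)\,1_{I_t}(x).$$

**Theorem 2:** *Assume (F1) and (F2), with $r=1$ and $f(0)=0$. Then*

$$\Lambda(f)=\inf_{u,\nu}\Big\{\Big\|u'+\int g_t\,\nu(dt)\Big\|^2+V(u)\Big\},$$

*where $u\in\mathcal U$ and $\nu$ is a finitely supported non-negative measure on $(0,\infty)\setminus\{m\}$.*

**Remark 1:** The term $g_t$ arises when each observation in $I_t$ sends a fraction of order $n^{-2/5}$ of its mass to the vicinity of the tangent point $t^*$.

### 3.2 Local Families

Call a sequence in $\mathcal H$ *local* if, for every turning point $m$ and every $0<\delta<m$,

$$\int_m^\infty\{1-G_{m-\delta,n}(t)\}\,dt+\int_0^mG_{m+\delta,n}(t)\,dt=o(n^{-2/5}). \tag{3.3}$$

This holds whenever the fourth central moment of $G_{x,n}$ is $o(n^{-2/5})$ for each $x$. It therefore covers the usual families at bandwidths $o(n^{-1/10})$. Put

$$\Lambda_0(f)=\inf_{u\in\mathcal U}\{\|u'\|^2+V(u)\}.$$

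**Theorem 3:** *Assume (F1) and (F2).*

*(a) Every local sequence satisfies $\liminf n^{4/5}M_n(k_n)\ge\Lambda_0(f)$, and some local sequence has limit $\Lambda_0(f)$.*

*(b) We have $\Lambda_0(f)=C_E\|y'\|^2$. Here $y$ is the unique continuous function that is positive on each piece, has a locally absolutely continuous derivative there, and satisfies*

$$y''=-f\,|f'|^{1/2}y^{-3/2},\qquad y(m_0)=\dots=y(m_r)=0,\qquad y'(\infty)=0. \tag{3.4}$$

*(c) If $r=0$, then $\Lambda(f)=\Lambda_0(f)$. Moreover, put $h_n=(15/n)^{1/5}(y/|f'|)^{1/2}$ and extend kernels by zero to negative arguments. Every sequence in $\mathcal H$ with $n^{4/5}M_n(k_n)\to\Lambda(f)$ satisfies*

$$\int_{\mathbb R}\big\{h_n(t)\,k_n(t+h_n(t)z,\,t)-\kappa(z)\big\}^2dz\to0$$

*in measure on bounded subsets of $\{t:f'(t)\ne0\}$. If $f'$ has a finite non-zero limit $f'(0)$ at the origin, then*

$$n^{1/5}h_n(t)\sim\Big(\frac{375f(0)}{4f'(0)^2}\Big)^{1/5}t^{2/5}\qquad(t\downarrow0). \tag{3.5}$$

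**Remark 2:** The bandwidth is proportional to $t$ for multiplicative kernels and to $t^{1/2}$ for Poisson weights, and it is constant for reflection. None of these has the optimal boundary exponent $2/5$.

**Theorem 4:** *Under the assumptions of Theorem 2, $\Lambda(f)<\Lambda_0(f)$ if and only if*

$$\int_{I_t}(t-x)\,|f'(x)|\,y'(x)\,dx>0\quad\text{for some positive }t\ne m. \tag{3.6}$$

*This holds in each of the following cases:*

*A. $f$ is concave on $[0,m]$;*

*B. $|f'|$ has finite positive one-sided limits at $m$, and the larger is at least $5/4$ times the smaller.*

## 4 Exponential and Weibull Densities

For $f(x)=e^{-x}$, Theorem 3(c) applies. The best multiple of $u=e^{-3x}-1$ gives an upper bound for $\Lambda(f)$. Inequality (A.7) of the Appendix, with $\xi(x)=\int_x^\infty s^{-1}e^{-s}ds$, gives a lower bound. Together they read

$$C_E(2\log2)^{-1/5}\,\Gamma(2/3)^{6/5}(3/4)^{4/5}\le\Lambda(f)\le C_E(3/2)^{1/5}(\pi/3)^{4/5}.$$

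Thus $0.467<\Lambda(f)<0.492$. For comparison, the leading terms given by Chen (2000) for the modified Gamma kernel estimator yield the constant $5\cdot2^{-16/5}\approx0.544$.

For $f(x)=2xe^{-x^2}$, the mode is $2^{-1/2}$, and $f''(x)=(8x^3-12x)e^{-x^2}$ is negative to its left. By Theorem 4, no local family is asymptotically optimal, whatever its kernel shape and bandwidth function. The same holds for all Weibull and Gamma densities with shape parameter in $(1,2]$. We have not evaluated the size of the gap.

## APPENDIX: PROOFS

Put $\tau=n^{-2/5}$ and $w=f|f'|^{1/2}$. Note that $f'\in L^1$. Let $d(x)$ be the distance from $x$ to $\{m_0,\dots,m_r\}$, and let $u_0=\sigma\min(d,1)^{2/3}$. Then $u_0\in\mathcal U$ and $\int f^2/|u_0|<\infty$, so $V(u_0)<\infty$ by the Cauchy–Schwarz inequality. In particular $\Lambda\le\Lambda_0<\infty$.

Call $\psi\in L^2$ *concordant* if $\sigma\psi$ is non-decreasing on each piece. For such $\psi$, with $\psi'$ its almost everywhere derivative, put

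$$\gamma_\psi=\inf_{a>0}\{2a|\psi'|+cwa^{-1/2}\}=\Big(\frac{243}{500}f^2f'\psi'\Big)^{1/3}.$$

Lemmas 1–4 serve the lower bounds, and Lemmas 5 and 6 the upper bounds.

**Lemma 1:** *Let $\mathcal C'\subset L^2$ be a convex cone containing $0$, and let $\Lambda'$ be the infimum (3.1) with $\mathcal C'$ in place of $\mathcal C$. There is a concordant $\psi$ such that $u_j'+g_j\to-\psi$ in $L^2$ along every minimizing sequence, $\langle\psi,g\rangle\le0$ for all $g\in\mathcal C'$, and*

$$\int\gamma_\psi-\|\psi\|^2\ge\Lambda'.$$

*Proof.* Since $V$ is convex on $\mathcal U$, the parallelogram law shows that $u_j'+g_j$ is a Cauchy sequence. Its limit $-\psi$ does not depend on the minimizing sequence, and $V(u_j)\to\Lambda'-\|\psi\|^2$. Insert $(1-s)(u_j,g_j)+s(u,g)$ in the functional and use convexity of $V$. Letting $j\to\infty$ and then $s\downarrow0$ gives

$$-2\langle\psi,u'+g\rangle+V(u)\ge\Lambda'+\|\psi\|^2\qquad(u\in\mathcal U,\ g\in\mathcal C'). \tag{A.1}$$

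Taking $u=u_0$ and large multiples of $g$ shows that $\langle\psi,g\rangle\le0$.

Let $O$ be the union of the pieces, and let $0\le a\in C_c^\infty(O)$. Taking $u=u_0+\beta\sigma a$ with $\beta\to\infty$ gives $\langle\sigma\psi,a'\rangle\le0$. Hence $\psi$ has a concordant version. Taking $u=\epsilon u_0+\sigma a$ now gives

$$-2\epsilon\langle\psi,u_0'\rangle+2\int a\,|d\psi|+c\int w(\epsilon|u_0|+a)^{-1/2}\ge\Lambda'+\|\psi\|^2.$$

By bounded approximation almost everywhere for $dx+|d\psi|$, this extends to bounded Borel $a\ge0$ with compact support in $O$.

Let $a^*=(cw/(4|\psi'|))^{2/3}$, with $a^*=\infty$ where $\psi'=0$. Reset $a^*$ to zero on a null set carrying the singular part of $d\psi$. Let $a$ increase to $a^*$. The two integrals have limits at most $\frac13\int\gamma_\psi$ and $\frac23\int\gamma_\psi$ respectively. Finally let $\epsilon\downarrow0$. □

For a Borel function $\psi\in L^2$, put $\Phi(x)=\int_x^\infty\psi f'$. Then $\int|\Phi|\le\|\psi\|\,\|xf'\|<\infty$. Define

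$$D(x,t)=\int_x^t\{\psi(s)-\psi(x)\}f'(s)\,ds=\Phi(x)-\Phi(t)+\psi(x)\{f(x)-f(t)\}.$$

Call a random non-decreasing map $t\mapsto S_t$ of $(0,\infty)$ into itself *regular* if, for some constant $C$,

$$E\int\varphi(S_t)\,dt\le C\int\varphi\qquad\text{for all Borel }\varphi\ge0.$$

For regular $S$, the integral $Q(S)=E\int D(S_t,t)\,dt$ converges absolutely.

To $k\in\mathcal H$ we attach the map in which $S_t$ is the $U$-quantile of the density $k(\cdot,t)$, with one uniform variable $U$ for all $t$. It is non-decreasing by (K2), and $E\int\varphi(S_t)\,dt=\int\varphi$ by (K3). Therefore $Q(S)=\langle\psi,f-Kf\rangle$, and (2.1) gives, uniformly in $k$,

$$n^{4/5}M_n(k)\ge2\tau^{-1}Q(S)+\tau^{1/2}R(k)-\|\psi\|^2-o(1). \tag{A.2}$$

**Lemma 2:** *If $\psi\in L^2$ and $\langle\psi,g\rangle\le0$ for all $g\in\mathcal C$, then $Q(S)\ge0$ for every regular $S$.*

*Proof.* For $b\in\mathcal B$ and any $\psi\in L^2$, the substitution $t=b(x)$ and Fubini's theorem give

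$$Q(b^{-1})=\int\Phi\,(b'-1)+\int\psi\,(f-f\circ b)\,b'=-\langle\psi,W_b'\rangle. \tag{A.3}$$

For regular $S$, let $T_x$ be the Lebesgue measure of $\{t:S_t\le x\}$. Interpolate $T$ linearly at the points $i/j$, $0\le i\le j^2$, continue it as a constant, and add $x/j$. Call the result $b_j$. Then $b_j\in\mathcal B$ almost surely, and $Eb_j'\le C+1$. Hence the maps $S^j=b_j^{-1}$ are regular with a common constant, and $Q(S^j)\ge0$ by (A.3).

Since $b_j\to T$ at continuity points of $T$, we have $S^j\to S$ at continuity points of $S$. If $\varphi$ is continuous with compact support in $(0,L]$, then $\varphi(S^j_t)=0$ for $t>T_{L+1}+L$. By dominated convergence, $\varphi(S^j)\to\varphi(S)$ in $L^p(P\otimes dt)$ for $p=1,2$. The common regularity constant extends this to all $\varphi\in L^p$. Applying it to $\Phi,\psi f\in L^1$ and $\psi\in L^2$ gives $Q(S^j)\to Q(S)$. □

**Lemma 3:** *If $k_n\in\mathcal H$ and $\|K_nf-f\|\to0$, the attached maps satisfy $\sup_{t\in J}|S^n_t-t|\to0$ in probability for each compact $J\subset(0,\omega)$.*

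*Proof.* We have $E\|f\circ S^n-f\|^2=2\langle f,f-K_nf\rangle\to0$. By passing to almost surely convergent subsequences, it suffices to treat deterministic non-decreasing maps with $\|f\circ S^n-f\|\to0$.

Extend $f$ continuously to $[0,\infty]$, and let $S$ be the right-continuous version of a Helly limit. Then $f\circ S=f$ almost everywhere, hence everywhere. As $f$ is constant on no subinterval of $(0,\omega)$, the map $S$ is strictly increasing there.

For $\lambda>0$ with $\lambda\ne f(0)$, the level set $\{f=\lambda\}$ is a finite subset of $(0,\omega)$. The map $S$ sends it into itself in a strictly increasing way, and so fixes it pointwise. Such points are dense in $(0,\omega)$, so $S$ is the identity there. Monotonicity makes the convergence locally uniform. □

If $\psi$ is concordant and $x,t$ lie in one piece, then $D(x,t)$ is the integral of $|\psi(s)-\psi(x)|\,|f'(s)|$ over the interval between them. So $D(x,t)$ is non-negative, and it increases as $x$ moves away from $t$ within the piece.

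**Lemma 4:** *Let $\psi$ be concordant, and let $f$ and $\psi$ be differentiable at a point $t$ of a piece. Let $p_n\ge0$ vanish outside that piece, with $\int p_n\to1$. Then*

$$\Gamma_n:=2\tau^{-1}\int p_n(x)D(x,t)\,dx+\tau^{1/2}f(t)\int p_n^2$$

*satisfies $\liminf\Gamma_n\ge\gamma_\psi(t)$.*

*Proof.* We may assume $\gamma_\psi(t)>0$. Put $\theta=\{3f/(2f'\psi')\}^{1/3}$, evaluated at $t$, so that $\gamma_\psi(t)=9f(t)/(10\theta)$. With $h=\theta\tau^{1/2}$, let

$$P_n(z)=hp_n(t+hz),\qquad \kappa_n(z)=\Big(\frac34-\frac{\theta\,D(t+hz,t)}{\tau f(t)}\Big)_+,$$

where $\kappa_n(z)=0$ if $t+hz$ is outside the piece. Differentiability at $t$ and monotonicity of $f$ give $D(x,t)\sim\frac12f'(t)\psi'(t)(x-t)^2$ as $x\to t$. Hence $\kappa_n\to\kappa$ boundedly. By the monotonicity of $D$, the functions $\kappa_n$ eventually vanish outside $[-2,2]$. So $\kappa_n\to\kappa$ in $L^2(\mathbb R)$. Since $\int_{\mathbb R}\kappa^2=3/5$,

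$$\Gamma_n\ge\frac{f(t)}\theta\int_{\mathbb R}\Big(\frac32P_n-2P_n\kappa_n+P_n^2\Big)=\frac{f(t)}\theta\Big\{\frac9{10}+o(1)+\int_{\mathbb R}(P_n-\kappa_n)^2\Big\}. \tag{A.4}$$

This proves the lemma. □

Say that $k$ *respects the pieces* if $k(x,t)=0$ whenever $x$ and $t$ lie in different pieces.

**Lemma 5:** *Let $u\in\mathcal U$ with $|u|\ge\epsilon|u_0|$ for some $\epsilon>0$, and let $M\ge1$. For small $\tau$ there are kernels $k\in\mathcal H$ that respect the pieces, such that $e(x)=\int_0^x(Kf-f)$ satisfies $|e|\le\tau|u|$ and*

$$\limsup_{\tau\to0}\tau^{1/2}R(k)\le V(u)+4/M.$$

*Proof.* Divide each piece into equal half-open blocks of length between $M\tau^{1/2}$ and $2M\tau^{1/2}$. On each block $J$ we choose a kernel satisfying (K1)–(K3) on $J$. Together these form a member of $\mathcal H$, and $e$ vanishes at the ends of the blocks. With $N_J=\iint_{J\times J}k^2$, we have $R(k)\le\sum_JN_J\sup_Jf$. We use two kinds of kernels.

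*Histograms.* Put $\Delta_J=\int_J|f'|$. Cut $J$ into at most $2j$ cells, each of length at most $|J|/j$, on each of which $f$ varies by at most $\Delta_J/j$. The histogram on these cells has $N_J\le2j$ and $|e|\le|J|\Delta_J/j^2$. So we can achieve $|e|\le\tau\inf_J|u|$ with

$$N_J\le2+2\Big(\frac{|J|\Delta_J}{\tau\inf_J|u|}\Big)^{1/2}. \tag{A.5}$$

*Reflected parabolas.* Translate $J$ to $[0,L)$. For $h\le L/2$ and $\kappa_h=h^{-1}\kappa(\cdot/h)$, let

$$k(x,t)=\kappa_h(x-t)+\kappa_h(x+t)+\kappa_h(2L-x-t).$$

This kernel is symmetric and satisfies (K1) and (K3). The $t$-derivative of $\int_0^xk(s,t)\,ds$ is

$$-\kappa_h(x-t)+\kappa_h(x+t)+\kappa_h(2L-x-t).$$

At most one of the last two terms is non-zero, and it does not exceed $\kappa_h(x-t)$. Thus (K2) holds.

Reflection affects only those $t$ within $h$ of an end, and it at most doubles $\int k(x,t)^2dx$. Hence $N_J\le3L/(5h)+6/5$.

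Suppose $f$ were linear on $J$ with slope $s$. Let $F^\circ$ be the primitive, vanishing at $0$, of its extension by reflection. Then $e=\kappa_h*F^\circ-F^\circ$, and so $|e|\le|s|h^2/10$.

*Blocks not adjacent to any $m_j$.* Among kernels of these two kinds with $|e|\le\tau\inf_J|u|$, choose one whose $N_J$ is within $1$ of the infimum. Define $\chi_\tau=\tau^{1/2}N_J\sup_Jf/|J|$ on these blocks, and $\chi_\tau=0$ elsewhere.

On such a block, $\inf_J|u|\ge\epsilon|u_0(x)|/2$ for all $x\in J$. Let $\bar f(x)=\sup_{s\ge(x-1)_+}f(s)$, which is bounded and integrable. Let $A_\tau$ be the block average of $|f'|$. For small $\tau$, (A.5) gives

$$\chi_\tau\le3\bar f+\frac{2\bar f^2}{\epsilon|u_0|}+A_\tau. \tag{A.6}$$

Let $x$ be a point of a piece at which $f$ is differentiable. On the block containing $x$, the density differs from its tangent at $x$ by $o(\tau^{1/2})$, and this changes $e$ by $o(\tau)$. So the parabola with $h=\theta\tau^{1/2}$ is eventually admissible, provided $\theta\le M/2$ and $\theta^2|f'(x)|<10|u(x)|$. Optimizing over $\theta$ gives

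$$\limsup\chi_\tau\le cw|u|^{-1/2}+4f/M\quad\text{almost everywhere.}$$

Since $A_\tau\to|f'|$ in $L^1$, (A.6) permits the reverse Fatou lemma. Therefore $\limsup\int\chi_\tau\le V(u)+4/M$.

*Blocks adjacent to some $m_j$.* Cut such a block, of length $L$, at the distances $L/2,L/4,\dots$ from $m_j$, until the innermost part has length at most $\tau^4$. On that part use one histogram cell. There $|e|\le d\sup f\le\tau\epsilon d^{2/3}$ for small $\tau$.

Each other part has length $l$ and lies at distance $l$ from $m_j$, for some $l$. On it (A.5) gives $N\le2+C\tau^{-1/2}l^{1/6}$. The sum over all parts is

$$O(\log(1/\tau))+O(\tau^{-1/2}L^{1/6})=o(\tau^{-1/2}).\qquad□$$

Lemma 5 controls only the bias of $\tilde F_n$. The next lemma converts this into control of the bias of $\tilde f_n$, at no cost in $R(k)$. It uses the pairwise averaging familiar from majorization theory (Hardy, Littlewood and Pólya, 1952).

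**Lemma 6:** *Let $k\in\mathcal H$ and $Kf-f=e'+g$, where $e$ is locally absolutely continuous, $e',g\in L^2$, and $|e|\le|u|$ for some $u\in\mathcal U$. For every $\eta>0$ there is $\hat k\in\mathcal H$ with*

$$R(\hat k)\le R(k),\qquad\|\hat Kf-f\|\le\|u'+g\|+\eta.$$

*If $k$ respects the pieces, so does $\hat k$.*

*Proof.* Divide each piece into equal cells, so small that the histogram operator $\Pi$ satisfies $\|\Pi f-f\|<\eta/2$. Let $\Pi_i$ be the histogram operator obtained by merging two adjacent cells $i$ and $i+1$ of one piece. Let $\mathcal A$ be the convex hull of the products $\Pi_{i_1}\cdots\Pi_{i_l}\Pi$, $l\ge0$. For $A\in\mathcal A$, the kernel of $AK$ lies in $\mathcal H$, and it respects the pieces if $k$ does. Its value of $R$ is at most $R(k)$, because $A$ contracts each function $k(\cdot,t)$ in $L^2$.

Let $p$ be the point nearest to $\Pi f$ in the closure of the convex set $\{AKf:A\in\mathcal A\}$, and put $\xi=\Pi f-p$. Then $\langle\xi,q-p\rangle\le0$ for all $q$ in that closure. The choice $q=\Pi_ip$ gives, for the cell values,

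$$(\xi_{i+1}-\xi_i)(p_{i+1}-p_i)\ge0.$$

The sum of these two factors is an increment of $\Pi f$, which has the sign of $\sigma$ or is zero. The same is therefore true of each factor, and $\xi$ is concordant.

The choice $q=\Pi Kf$ gives

$$\|\xi\|^2\le\langle\xi,f-Kf\rangle=-\langle\xi,u'+g\rangle+\langle\xi,(u-e)'\rangle.$$

Since $u-e\in\mathcal U$, summation by parts on each piece shows that the last term is non-positive. The boundary term at infinity has the right sign, because $\xi\ge0$ and $u-e\le0$ on the last piece. Hence $\|\xi\|\le\|u'+g\|$. Take $\hat K=AK$ with $\|AKf-p\|<\eta/2$. □

**Proof of Theorem 1.** *Upper bound.* Fix $b\in\mathcal B$. For small $\epsilon>0$, the map $a=(x-\epsilon b)/(1-\epsilon)$ lies in $\mathcal B$. Put

$$L_\epsilon\varphi=\epsilon(\varphi\circ b)\,b'+(1-\epsilon)(\varphi\circ a)\,a'.$$

Let $\Pi$ be a histogram operator with equal cells and kernel $\pi$. Then $\Pi L_\epsilon$ has the bounded kernel

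$$\epsilon\,\pi(x,b^{-1}(t))+(1-\epsilon)\,\pi(x,a^{-1}(t)).$$

This lies in $\mathcal H$, because $\epsilon b'+(1-\epsilon)a'=1$. Also,

$$\frac{L_\epsilon f-f}{\epsilon}=(f\circ b-f)\,b'-\frac{1-\epsilon b'}{1-\epsilon}\,(b-x)\int_0^1f'(x+s(a-x))\,ds.$$

The maps $x+s(a-x)$ fix $0$ and have derivative $1+O(\epsilon)$. Composition with them therefore tends strongly to the identity on $L^2(x^2dx)$. Since $|b-x|\le Cx$, the right side tends to $W_b'$ in $L^2$. Letting the cells of $\Pi$ shrink, we see that $\mathcal C$ lies in the closure of the convex cone

$$\{\beta(K_1f-f):\ \beta\ge0,\ k_1\in\mathcal H,\ R(k_1)<\infty\}.$$

Also, replacing $u$ by $u+\epsilon u_0$ does not increase $V$. So it suffices to show that $\limsup n^{4/5}\inf M_n\le\|u'+g\|^2+V(u)$ whenever $g=\beta(K_1f-f)$ is in this cone and $|u|\ge\epsilon|u_0|$.

Take $k_0$ and $e$ from Lemma 5, and let $k=(1-\beta\tau)k_0+\beta\tau k_1$. Then

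$$R(k)\le R(k_0)+\beta\tau R(k_1),\qquad Kf-f=(1-\beta\tau)e'+\tau g.$$

Apply Lemma 6 with $\tau u$, $\tau g$ and $\eta=\tau^2$. By (2.1),

$$\limsup n^{4/5}M_n(\hat k)\le\|u'+g\|^2+V(u)+4/M.$$

Now let $M\to\infty$.

*Lower bound.* Take $\psi$ from Lemma 1 with $\mathcal C'=\mathcal C$. Let $k_n\in\mathcal H$. Passing to a subsequence, we may assume that $n^{4/5}M_n(k_n)$ has a finite limit. Then Lemma 3 applies to the attached maps $S=S^n$.

Let $\rho(t)$ be the distance from $t$ to the turning points, with $\rho=\infty$ if $r=0$. Fix $\delta>0$ so small that the intervals $[m_j-\delta,m_j+\delta]$, $1\le j\le r$, are disjoint subsets of $(0,\omega)$. Let $\Omega_n$ be the event that $|S_t-t|\le\delta/4$ whenever $\rho(t)\le\delta$. Then $P(\Omega_n)\to1$.

Put $\zeta=\frac12(\delta-\rho)_+$, and define

$$\tilde S_t=\operatorname{median}\{t-\zeta(t),\ S_t,\ t+\zeta(t)\}\ \text{ on }\Omega_n,\qquad\tilde S_t=S_t\ \text{ off }\Omega_n.$$

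The maps $t\pm\zeta(t)$ belong to $\mathcal B$, so $\tilde S$ is non-decreasing and regular. By Lemma 2, $Q(\tilde S)\ge0$. On $\Omega_n$ we have three facts.

* If $\rho(t)\le\delta/2$, then $\tilde S_t=S_t$.
* If $\rho(t)>\delta/2$, monotonicity of $S$ keeps $S_t$ in the piece containing $t$. Since $\tilde S_t$ lies between $t$ and $S_t$, we get $D(S_t,t)\ge D(\tilde S_t,t)$.
* If $\rho(t)\ge\delta$, then $\tilde S_t=t$, so $D(\tilde S_t,t)=0$.

Consequently

$$Q(S)\ge Q(S)-Q(\tilde S)\ge\int_{\rho\ge\delta}E\{1_{\Omega_n}D(S_t,t)\}\,dt.$$

For $\rho(t)\ge\delta$, let $p_n$ be the density of the measure $P(\{S_t\in\cdot\}\cap\Omega_n)$. It is at most $k_n(\cdot,t)$, has mass $P(\Omega_n)$, and vanishes outside the piece containing $t$. By (A.2), Lemma 4 and Fatou's lemma,

$$\lim n^{4/5}M_n(k_n)\ge\int_{\rho\ge\delta}\gamma_\psi-\|\psi\|^2.$$

Let $\delta\downarrow0$ and use Lemma 1.

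*The bound (3.2).* Let $u\in\mathcal U$ with $V(u)<\infty$, and let $z\in L^2$. Suppose that a non-zero, locally absolutely continuous $\xi\in L^2$ satisfies $-\langle\xi,z\rangle\ge\int|u\xi'|$. The arithmetic–geometric mean, Cauchy–Schwarz and Hölder inequalities give

$$\|z\|^2+V(u)\ge C_E\|z\|^{2/5}\Big(\int w|u|^{-1/2}\Big)^{4/5}\ge C_E\|\xi\|^{-2/5}\Big(\int|w^2\xi'|^{1/3}\Big)^{6/5}. \tag{A.7}$$

Take $\xi=f$ and $z=u'+g$ with $g\in\mathcal C$. For $\psi=f$ we have $D(x,t)=\frac12\{f(t)-f(x)\}^2$, so $\langle f,g\rangle\le0$ by (A.3). Also $-\langle f,u'\rangle=\int|uf'|$, since $u=O(x^{1/2})$ and $f=o(1/x)$ at infinity. So (A.7) applies and yields (3.2). □

**Proof of Theorem 2.** We have $\partial_xB(x,t)=(x-t)f'(x)$. For $t>m$, the function $B(\cdot,t)$ decreases strictly on $[0,m]$, from $F(t)>0$ to a negative value. For $t<m$, it decreases strictly on $[m,\omega)$, from a positive value to $F(t)-1<0$. So $t^*$ is well defined. Put $W_t=B(\cdot,t)1_{I_t}$ and $W_m=0$. Then $W_t'=g_t$ and $\int g_t=0$.

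We first show that $g_t$ lies in the closure of $\mathcal C$. Let $\psi\in L^2$ satisfy $\langle\psi,g\rangle\le0$ on $\mathcal C$. For small $\delta$, let $\alpha$ be uniform on $(t^*-\delta,t^*+\delta)$, and let $J$ be the interval between $t$ and $\alpha$. The map equal to $\alpha$ on $J$ and to the identity elsewhere is regular. By Lemma 2 and Fubini's theorem,

$$E\int_J\{\psi(x)-\psi(\alpha)\}(x-t)f'(x)\,dx\le0.$$

Here $E|\psi(\alpha)|=O(\delta^{-1/2})$. Since $\int g_t=0$ and $f'$ is square integrable near $t^*$, we have $\int_J(x-t)f'=o(\delta^{1/2})$ uniformly in $\alpha$. Letting $\delta\downarrow0$ gives $\langle\psi,g_t\rangle\le0$. By the bipolar theorem, $g_t$ lies in the closure of $\mathcal C$. Hence the infimum in Theorem 2 is at least $\Lambda$.

Conversely, let $b\in\mathcal B$ and $t=b(m)$. We claim that $W_b-W_t\in\mathcal U$. This function vanishes at $0$ and $m$, so only its sign is in question. Suppose $t\ge m$.

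* For $x\ge t$, concavity of $F$ on $[m,\infty)$ gives $W_b(x)\le0=W_t(x)$.
* For $m\le x<t$, the function $B(x,\cdot)$ is non-increasing on $[x,\infty)$, and $b(x)\ge t$. So $W_b(x)\le W_t(x)$.
* For $x<m$, the function $B(x,\cdot)$ is non-negative on $[0,m]$ and concave on $[m,t]$, and $b(x)\le t$. So $W_b(x)\ge\min\{0,B(x,t)\}=W_t(x)$.

The case $t<m$ is the mirror image, and the claim follows.

Now let $g=\sum\beta_iW_{b_i}'$ with $\beta_i\ge0$, and put $t_i=b_i(m)$. Replace $g$ by $\sum\beta_iW_{t_i}'$ and $u$ by $u+\sum\beta_i(W_{b_i}-W_{t_i})$. This leaves $u'+g$ unchanged and does not decrease $|u|$. So the infimum in Theorem 2 is at most $\Lambda$. □

**Proof of Theorem 3.** Let $\psi$ now come from Lemma 1 with $\mathcal C'=\{0\}$.

(a) With $\beta=0$, the kernels built in the proof of Theorem 1 respect the pieces, so the left side of (3.3) vanishes. A diagonal choice gives a local sequence with $\limsup n^{4/5}M_n\le\Lambda_0$.

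For the lower bound, truncate $\psi$ to $[-N,N]$. For small $\delta$, redefine it on $[m_j-\delta,m_j+\delta]$, $1\le j\le r$, as $N$ at a mode and as $-N$ at an antimode. The result $\bar\psi$ is concordant. Its function $D$ is bounded by $2N\int|f'|$. Moreover $D(x,t)\ge0$ whenever $x$ is within $\delta$ of the piece containing $t$.

The mass that $k_n(x,t)\,dx\,dt$ gives to all other pairs is at most the sum of the left sides of (3.3), which is $o(\tau)$. Hence

$$Q(S)\ge\iint_{x,\,t\text{ in one piece}}k_nD-o(\tau).$$

We may again assume that $n^{4/5}M_n(k_n)$ has a finite limit. Let $p_n$ be the restriction of $k_n(\cdot,t)$ to the piece containing $t$. For $t<\omega$ its mass tends to one, by Lemma 3. By (A.2), Lemma 4 and Fatou's lemma, the limit is at least $\int\gamma_{\bar\psi}-\|\bar\psi\|^2$. Let $\delta\downarrow0$, then let $N\to\infty$, and use Lemma 1.

(b) By Lemma 1, minimizing sequences converge locally uniformly to $u_*=-\int_0^x\psi\in\mathcal U$. By Fatou's lemma $u_*$ is a minimizer. Since $\psi$ is concordant, $|u_*|$ is concave on each piece. It vanishes identically on no piece, because $V(u_*)<\infty$. So it is positive on each piece.

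Compactly supported variations give $|u_*|''=-(c/4)w|u_*|^{-3/2}$. Variation by a scalar factor gives $V(u_*)=4\|u_*'\|^2$. Also $\psi(\infty)=0$, since $\psi\in L^2$ is eventually monotone. Thus $y=(4/c)^{2/5}|u_*|$ solves (3.4), and $\Lambda_0=5\|u_*'\|^2=C_E\|y'\|^2$.

The difference of two solutions is convex on each interval where it is positive. The boundary conditions exclude such an interval, which proves uniqueness.

We also record the behaviour of $y$ at a finite end of a piece where $w\to w_0\in(0,\infty)$. Let $s$ denote the distance from that end. Integrating $(y'^2)'=4w\,(y^{-1/2})'$ gives $y'^2\sim4w_0y^{-1/2}$. Integrating again gives

$$y\sim w_0^{2/5}(5s/2)^{4/5},\qquad|y'|\sim2w_0^{2/5}(5s/2)^{-1/5}\qquad(s\downarrow0). \tag{A.8}$$

(c) If $r=0$, every sequence is local, so $\Lambda=\Lambda_0$. For an optimal sequence, let $\Gamma_n(t)\ge0$ be as in Lemma 4, with $p_n=k_n(\cdot,t)$. By (A.2) and Lemma 1,

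$$\limsup\int\Gamma_n\le\Lambda_0+\|\psi\|^2\le\int\gamma_\psi.$$

Since $\liminf\Gamma_n\ge\gamma_\psi$ almost everywhere, $\gamma_\psi$ is integrable and $\int(\gamma_\psi-\Gamma_n)_+\to0$. Hence $\Gamma_n\to\gamma_\psi$ in $L^1$.

By (A.4), $\int_{\mathbb R}(P_n-\kappa)^2\to0$ in measure on bounded subsets of $\{\gamma_\psi>0\}$. By (3.4), this set is $\{f'\ne0\}$ up to a null set, and on it $\theta^2=10|u_*/f'|$. So $\theta\tau^{1/2}=h_n$. Finally, (3.5) follows from (A.8). □

**Proof of Theorem 4.** Keep $\psi=-u_*'$. The integral in (3.6) is a positive multiple of $\langle\psi,g_t\rangle$. If it is positive, then $\|u_*'+\beta g_t\|<\|u_*'\|$ for small $\beta>0$, and $\Lambda<\Lambda_0$ by Theorem 2.

If it is never positive, then for $g=\int g_t\,\nu(dt)$, inequality (A.1) with $\mathcal C'=\{0\}$ gives

$$\|u'+g\|^2+V(u)\ge-2\langle\psi,u'\rangle-\|\psi\|^2+V(u)\ge\Lambda_0.$$

So $\Lambda=\Lambda_0$.

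*Case A.* Divide the integral in (3.6) by $t$, and let $t\to\infty$. The part over $(m,t)$ tends to $\int_m^\infty|f'|y'$. This is positive, since $y'\ge0$ on the last piece and $y'>0$ near $m$.

On $(0,m)$, the weight $\phi_t(x)=(1-x/t)f'(x)$ is non-increasing, and $y'$ changes sign from positive to negative at some $x_0$. Hence

$$\int_{t^*}^m\phi_t\,y'\ge\phi_t(x_0)\int_{t^*}^my'=-\phi_t(x_0)\,y(t^*).$$

Since $f(t^*)\le1/(t-m)$, we have $t^*\to0$, and the right side tends to zero. So (3.6) holds for large $t$.

*Case B.* Let $s_-$ and $s_+$ be the left and right limits of $|f'|$ at $m$. Suppose $s_+\ge\frac54s_-$, and take $t=m+\eta$ with $\eta\downarrow0$. Then $t^*\to m$, and $\int g_t=0$ gives $(m-t^*)/\eta\to a$, where $a(2+a)=s_+/s_-$. In particular $a\ge\frac12$.

By (A.8), the integral in (3.6) is a positive constant times

$$\eta^{9/5}\Big\{\frac{25}{36}s_+^{6/5}-s_-^{6/5}\Big(\frac54a^{4/5}+\frac59a^{9/5}\Big)+o(1)\Big\}.$$

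The leading coefficient is positive exactly when $5^5a^2(2+a)^6>(9+4a)^5$. This holds at $a=\frac12$, and the ratio of the two sides increases with $a$. If instead $s_-\ge\frac54s_+$, the same calculation applies with $t=m-\eta$. □
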